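# A short proof of the existence theorem for relatively pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konnov proved that a variational inequality over a finite product of nonempty, weakly compact, convex subsets of Banach spaces is solvable if its mapping is hemicontinuous and relatively pseudomonotone. We give a short, self-contained proof that uses no fixed point, intersection, separation or minimax theorem. Apart from compactness, it needs only the fact that a local minimum of a convex function is global.

*Keywords:* Variational inequalities; Product sets; Relative pseudomonotonicity; Elementary proof

## 1. Introduction

In a variational inequality (VI) over a product set, the components of the mapping can be given positive weights without changing the solutions. Konnov [6] used this freedom to define relative pseudomonotonicity. He proved that a hemicontinuous, relatively pseudomonotone VI over a weakly compact convex product set has a solution [6, Theorem 1]. His proof combines three lemmas on weighted and dual problems, the Minty lemma, and Fan's lemma [3], which is equivalent to Brouwer's theorem.

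Brouwer's theorem is known to be avoidable in problems of this type. In finite dimensions, elementary existence proofs were given by Crouzeix [2] for monotone VIs, and by Quah [9] and Frayssé [4] for market equilibria under the weak axiom. In general spaces, the case of Fan's lemma with convex values has elementary proofs; see Granas and Lassonde [5], Lassonde [7] and Ben-El-Mechaiekh [1]. The simplest route to Konnov's theorem that we can assemble from the literature replaces Fan's lemma by this convex case, proved as in [7, Theorem 1].

The purpose of this paper is to give a simpler proof, under exactly Konnov's hypotheses. If there is no solution, then some finite set of points has its convex hull covered by certain open half-spaces, one attached to each point. We show that one of the points can always be deleted, which is absurd. The device of minimizing a maximum and exploiting an inactive term is not new. It is used in the Granas–Lassonde argument reproduced in [7], and earlier in Loomis's proof of the minimax theorem [8]. Our contribution is to apply it directly to the affine functions defining the dual VI, so that the auxiliary constructions of the earlier proofs disappear. Remark 1 gives the comparison.

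Throughout, $\langle f,x\rangle$ is the value of a continuous linear functional $f$ at $x$, and $\operatorname{conv}Y$ is the convex hull of $Y$. The subscript $s$ denotes a component.

## 2. Basic definitions

Let $M=\{1,\dots,m\}$. For $s\in M$, let $K_s$ be a nonempty closed convex subset of a real Banach space $X_s$. Put $X=\prod_{s\in M}X_s$ and $K=\prod_{s\in M}K_s$. Given mappings $G_s:K\to X_s^*$, write $G=(G_s)_{s\in M}$. The problem is to find $x\in K$ such that

$$
\langle G(x),y-x\rangle=\sum_{s\in M}\langle G_s(x),y_s-x_s\rangle\ge 0\qquad\forall y\in K. \tag{1}
$$

For positive numbers $\alpha_s,\beta_s$ $(s\in M)$ and points $x,y\in K$, define

$$
f_y(x)=\sum_{s\in M}\alpha_s\langle G_s(y),x_s-y_s\rangle,\qquad
g_x(y)=\sum_{s\in M}\beta_s\langle G_s(x),y_s-x_s\rangle .
$$

Each of the functions $f_y$ and $g_x$ is affine and weakly continuous, and $g_x(x)=0$. The next two definitions are those of [6], written in this notation.

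**Definition 1.** The mapping $G$ is *relatively pseudomonotone* if the positive weights can be chosen so that, for all $x,y\in K$,

$$
g_x(y)\ge 0\ \Longrightarrow\ f_y(x)\le 0. \tag{2}
$$

It is relatively *strictly* pseudomonotone if the conclusion of (2) can be replaced by $f_y(x)<0$ for $x\ne y$. It is relatively *strongly* pseudomonotone if the conclusion can be replaced by $f_y(x)\le-\tau\|x-y\|^2$ for a fixed $\tau>0$.

**Definition 2.** The mapping $G$ is *hemicontinuous* if $\lambda\mapsto\langle G(x+\lambda z),z\rangle$ is continuous on $[0,1]$ whenever $x$ and $x+z$ belong to $K$.

## 3. Existence result

**Theorem 1** (Konnov [6]). *If $K$ is weakly compact and $G$ is hemicontinuous and relatively pseudomonotone, then VI (1) has a solution.*

**Proof.** Suppose that there is no solution.

(i) *For every $x\in K$ there is $y\in K$ with $f_y(x)>0$.* Since $x$ is not a solution, $\langle G_s(x),u_s-x_s\rangle<0$ for some $s\in M$ and $u_s\in K_s$. Let $z$ have $s$th component $u_s-x_s$ and all other components zero, so that $x+z\in K$. By hemicontinuity, $\langle G(y),z\rangle<0$ at $y=x+\lambda z$ for small $\lambda>0$. Then $f_y(x)=-\lambda\alpha_s\langle G(y),z\rangle>0$.

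(ii) *Choice of a finite set.* For a nonempty finite set $Y\subseteq K$, put $\varphi_Y=\max_{y\in Y}f_y$, a continuous convex function. By (i), the weakly open sets $\{f_y>0\}$ cover $K$, so finitely many of them do. Hence some $Y$ satisfies

$$
\varphi_Y>0\quad\text{on }\operatorname{conv}Y. \tag{3}
$$

Among all sets satisfying (3), take $Y$ with the fewest points.

(iii) *Deletion of a point.* Let $x$ minimize $\varphi_Y$ on the compact set $\operatorname{conv}Y$. The affine function $g_x$ vanishes at $x\in\operatorname{conv}Y$, so $g_x(y)\ge0$ for some $y\in Y$. By (2) and (3),

$$
f_y(x)\le 0<\varphi_Y(x).
$$

Thus $Z=Y\setminus\{y\}$ is nonempty, and $\varphi_Z=\varphi_Y$ near $x$. So $x$ is a local, and hence a global, minimizer of the convex function $\varphi_Z$ on $\operatorname{conv}Y$. Therefore $\varphi_Z\ge\varphi_Y(x)>0$ on $\operatorname{conv}Y\supseteq\operatorname{conv}Z$. The smaller set $Z$ satisfies (3), a contradiction. $\square$

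**Remark 1.** Step (i) is Minty's classical argument, carried out in one component. It does all the work for which [6] uses Lemmas 1–3. Steps (ii) and (iii) replace Fan's lemma.

The elementary proof of the convex case in [7, Theorem 1] proceeds as follows. It applies an induction hypothesis to all $n$ subfamilies with $n-1$ members and obtains $n$ auxiliary points. It then forms the polytope spanned by these points, introduces a norm, and minimizes the largest distance to the given sets. Finally, it estimates two groups of distances separately along a segment. The proof in [1] uses strict separation of convex sets and two inductions, one for a theorem of Klee's type and one to apply it.

The proof above needs no auxiliary points, second polytope, distance functions or separating hyperplane. The reason is that $f_y$ itself measures the violation of the constraint at $y$, and that deleting a point shrinks the convex hull, which can only help in (3). The only estimate left is the one behind the passage from local to global minima: if a convex function is smaller at $u$ than at $x$, then it is smaller than its value at $x$ on the whole segment $(x,u]$.

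**Remark 2.** Working in one component also closes a small gap. The proof of [6, Lemma 2] asserts that weighting the components preserves hemicontinuity. Under Definition 2 this can fail.

Take $K=[0,1]^2$, $G(0)=0$, and $G(x)=(-x_2,x_1)/\|x\|$ for $x\ne0$, with the Euclidean norm. The function in Definition 2 vanishes identically on segments containing the origin and is continuous on all other segments. So $G$ is hemicontinuous. However, for the weighted mapping $(G_1,2G_2)$, with $x=0$ and $z=(1,1)$, that function equals $0$ at $\lambda=0$ and $1/\sqrt2$ for $\lambda>0$. The conclusion of the lemma is nevertheless true, as step (i) shows.

**Remark 3.** The proof never compares weights at different points. Theorem 1 therefore remains true, with the same proof, if the positive weights in $f_y$ depend arbitrarily on $y$ and those in $g_x$ depend arbitrarily on $x$.

## 4. Applications to uniqueness and unbounded sets

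The remaining existence and uniqueness results of [6] follow quickly. If $x$ solves (1), then varying one component of $y$ at a time shows that each summand in (1) is nonnegative. Hence

$$
g_x(y)\ge0\quad\text{and}\quad f_x(y)\ge 0\qquad\forall y\in K. \tag{4}
$$

**Corollary 1.** *If $G$ is relatively strictly pseudomonotone, then VI (1) has at most one solution. If, in addition, $G$ is hemicontinuous and $K$ is weakly compact, it has exactly one.*

**Proof.** Let $x\neq y$ be solutions. By (4) at $x$ we have $g_x(y)\ge0$, so $f_y(x)<0$. This contradicts (4) at $y$. Existence follows from Theorem 1. $\square$

**Corollary 2.** *Let $G$ be hemicontinuous and relatively pseudomonotone. Suppose that there are a weakly compact set $C\subseteq X$ and a point $\hat y\in C\cap K$ with $g_x(\hat y)<0$ for all $x\in K\setminus C$. Then VI (1) has a solution.*

**Proof.** Suppose not. Step (i) does not use compactness, so there is a finite set $Y\subseteq K$ with $\varphi_Y>0$ on the weakly compact set $C\cap K$. We may add $\hat y$ to $Y$. By Theorem 1, the VI over the compact product $\prod_{s\in M}\operatorname{conv}\{y_s: y\in Y\}$ has a solution $x$. By (4) for that problem, $g_x(y)\ge0$ for all $y\in Y$. Taking $y=\hat y$ gives $x\in C\cap K$, while (2) gives $\varphi_Y(x)\le0$, a contradiction. $\square$

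**Corollary 3.** *If all the spaces $X_s$ are reflexive and $G$ is hemicontinuous and relatively strongly pseudomonotone, then VI (1) has exactly one solution.*

**Proof.** Fix $\hat y\in K$, and let $c$ be the norm of the linear part of $f_{\hat y}$. If $x\in K$ and $g_x(\hat y)\ge0$, then

$$
\tau\|x-\hat y\|^2\le -f_{\hat y}(x)\le c\|x-\hat y\|.
$$

So Corollary 2 applies with $C$ the closed ball of radius $c/\tau$ about $\hat y$. Uniqueness follows from Corollary 1. $\square$

## 5. Conclusions

Konnov's theorem follows from a perturbation in one component, a finite subcover, and the deletion of one inactive term from a maximum. The argument needs no intersection theorem, uses hemicontinuity only along the factors of the product, and allows the weights to vary from point to point.

## References

[1] H. Ben-El-Mechaiekh, Intersection theorems for closed convex sets and applications, Missouri J. Math. Sci. 27 (2015) 47–63; arXiv:1501.05813.

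[2] J.-P. Crouzeix, An elementary proof of the existence of solutions of a monotone variational inequality in the finite-dimensional case, J. Optim. Theory Appl., doi:10.1007/s10957-015-0760-6.

[3] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961) 305–310.

[4] J. Frayssé, A simple proof of the existence of an equilibrium when the weak axiom holds, J. Math. Econom. 45 (2009) 767–769.

[5] A. Granas, M. Lassonde, Some elementary general principles of convex analysis, Topol. Methods Nonlinear Anal. 5 (1995) 23–37.

[6] I.V. Konnov, Relatively monotone variational inequalities over product sets, Oper. Res. Lett. 28 (2001) 21–26.

[7] M. Lassonde, Convex KKM maps, monotone operators and Minty variational inequalities, arXiv:1503.06363 (2015).

[8] L.H. Loomis, On a theorem of von Neumann, Proc. Nat. Acad. Sci. USA 32 (1946) 213–215.

[9] J.K.-H. Quah, The existence of equilibrium when excess demand obeys the weak axiom, J. Math. Econom. 44 (2008) 337–343.
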